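# MULTI-ARMED BANDITS WITH DISCOUNT FACTOR NEAR ONE: DEPENDENT ARMS

Claude

*Autonomous unpublished manuscript*

The rewards from $n$ arms are Bernoulli, Poisson or normal with unit variance. Their parameters are dependent under the prior, so that the index theorem does not apply. We ask which arms an exactly optimal policy can pull, in a fixed state, as the discount factor $\beta$ approaches one. Suppose the prior density agrees, to logarithmic order in its tails, with a product of identical proper conjugate densities. Then only an arm with the fewest failures (Bernoulli case) or the fewest pulls (Poisson and normal cases) can be optimal, and we find the power of $1-\beta$ lost by any other pull. For normal rewards with an arbitrary nonsingular normal prior, the limiting sample sizes stay within a constant of one another. For two such arms, with standard deviations $\sigma_1>\sigma_2$ and correlation $\rho$, the first is chosen whatever the means if $\sigma_1/\sigma_2>\rho+\sqrt{1-\rho^2}$, but not if this inequality is reversed. With a long finite horizon it is always chosen, so the two criteria can have different limit rules.

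*Key words and phrases.* Dependent arms, multi-armed bandit, limit rule, least failures rule, vector-at-a-time rule, hierarchical prior, discount optimality.

## 1. Introduction

There are $n\ge2$ arms, and arm $i$ yields a sequence of rewards with unknown mean $\theta_i$. The rewards are all Bernoulli, all Poisson, or all normal with unit variance. The means have a joint prior distribution under which they may be dependent. At each time $t=0,1,\dots$ one arm is pulled and a reward $X(t)$ is observed, and a policy is judged by
$$E\Big[\sum_{t\ge0}\beta^tX(t)\Big].$$
For independent Bernoulli arms whose common prior varies regularly at one, Kelly (1981) proved that the optimal policy tends, as $\beta\to1$, to a rule which always pulls an arm with the fewest failures. He announced that normal and Poisson rewards may lead instead to a vector-at-a-time rule, which samples the arms equally often. His proof rests on the index theorem of Gittins (1979), and hence on independence.

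The main result of this paper is that these limit rules do not require independence. We assume that the prior is *nearly conjugate*, a tail condition defined in Section 4. It is met by hierarchical conjugate priors whose hyperparameters range over a compact rectangle, and, for Bernoulli arms, by every joint density on $[0,1]^n$ bounded away from zero and infinity. The condition gives each arm a weight $b_i>0$, which increases by one with each failure in the Bernoulli case and with each pull in the other cases. Theorem 4.1 shows that if $b_j>\min_i b_i$, then pulling arm $j$ and continuing optimally loses
$$(1-\beta)^{\min_i b_i/(b_j+\omega)+o(1)},$$
where $\omega=1$ for Bernoulli rewards and $\omega=0$ otherwise. In particular such a pull is not optimal. We do not in general determine how ties between arms of least weight are broken. For two exchangeable Bernoulli arms they are broken as in Kelly's rule (Remark 4.4).

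A correlated normal prior for normal rewards is not nearly conjugate, and Section 5 shows that new behaviour appears. For every nonsingular covariance matrix the limiting sample sizes differ by at most a constant (Theorem 5.2). But with two arms there is a sharp boundary, $\sigma_1/\sigma_2=\rho+\sqrt{1-\rho^2}$, below which the better known arm is pulled if its mean is high enough (Theorem 5.4).

The proofs use no index. Given a policy, we first test whether a chosen arm is extremely good. If the test fails we return to the given policy. If it succeeds, which is rare, the remaining problem can be solved almost exactly. The cost of the failed tests is shown to be negligible beside the probability of success and the regret of the given policy on that event. Section 2 collects the tools, and Section 3 turns this argument into upper and lower bounds on the loss from a pull. Rearranging pulls is the device behind many proofs of the index theorem (see Varaiya, Walrand and Buyukkoc, 1985), and our changes of measure descend from Lai and Robbins (1985).

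Dependence arises whenever related treatments are compared in a clinical trial, and it is allowed in the pricing model of Rothschild (1974). The exact solutions known for dependent arms concern special priors, such as the two-point priors of Feldman (1962) and Keener (1985). Fabius and van Zwet (1970) obtained monotonicity properties for two Bernoulli arms under a general prior. There is also a large asymptotic theory, including Lai (1987), Graves and Lai (1997) and, for patient Bayesian agents, Fudenberg and He (2026). That theory concerns regret or average reward. It cannot identify an optimal pull, since the losses above tend to zero. For independent normal arms with normal priors, the vector-at-a-time limit follows from the index asymptotics of Chang and Lai (1987) or Russo (2021). Lattimore (2016) relates the finite horizon optimal action for two such arms to their indices.

Our arguments treat a finite undiscounted horizon at the same time. Theorem 4.1 therefore includes, for beta priors among others, the assertion conjectured by Berry (1972) that the arm with fewer failures is optimal at distant horizons; see Jacko (2019) for a survey. Kelly (1981, Remark 4.15) saw no immediate link between that conjecture and his theorem. Theorem 5.4 shows that for dependent arms there can be no general link.

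## 2. Bandits with dependent arms

Let $\eta_i\in\mathbb R$ be the natural parameter of arm $i$, and let $\Lambda$ be the cumulant function, so that $\theta_i=\Lambda'(\eta_i)$. The table also defines the conjugate kernels $f_{a,b}$.

| case | $\theta$ | $\Lambda(\eta)$ | $f_{a,b}(\eta)$ | $\omega$ |
|---|---|---|---|---|
| Bernoulli | $e^\eta/(1+e^\eta)$ | $-\log(1-\theta)$ | $\theta^a(1-\theta)^b$ | 1 |
| Poisson | $e^\eta$ | $\theta$ | $\theta^ae^{-b\theta}$ | 0 |
| normal | $\eta$ | $\theta^2/2$ | $e^{a\theta-b\theta^2/2}$ | 0 |

The *state* is the current density $f$ of $\eta=(\eta_1,\dots,\eta_n)$ on $\mathbb R^n$, and we assume $E|\theta_i|<\infty$. Given $\eta$, the rewards $X_{i,s}$, $s=1,2,\dots$, are independent. We write $P_\eta$ and $E_\eta$ for conditioning on $\eta$. All policies are defined on one probability space, the $s$th pull of arm $i$ revealing $X_{i,s}$. A *round* of an arm consists of its pulls up to and including the next failure in the Bernoulli case, and of one pull in the other cases.

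The reward at time $t$ has weight $\alpha_t$. In the *discounted problem* $\alpha_t=\beta^t$ and $N=(1-\beta)^{-1}$. In the *finite horizon problem* $\alpha_t=1$ for $t<N$ and $\alpha_t=0$ thereafter. Every statement applies to both problems unless one is specified. Put
$$\Delta_i=\max_k\theta_k-\theta_i,\qquad G_i=\big(\theta_i-\max_{k\ne i}\theta_k\big)^+,\qquad R(\pi)=\sum_t\alpha_t\Delta_{a(t)},$$
where $a(t)$ is the arm pulled by the policy $\pi$. A policy is optimal if and only if it minimizes $ER(\pi)$. One exists, since costs are nonnegative and there are finitely many actions (Strauch, 1966). The *loss* from pulling arm $j$ is
$$\ell_j=\inf\{ER(\pi):\pi\text{ begins with arm }j\}-\inf_\pi ER(\pi).$$
Thus arm $j$ is optimal precisely when $\ell_j=0$.

Let $d_{i,s}$ be the number of pulls of other arms that $\pi$ makes before its $s$th pull of arm $i$, with $d_{i,s}=\infty$ if that pull is never made. Define
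$$W_{i,s}=\min(d_{i,s}/N,1),\qquad W_{i,0}=0.$$
This is nondecreasing in $s$, and it depends on the rewards of arm $i$ only through $X_{i,1},\dots,X_{i,s-1}$.

**LEMMA 2.1.** *Let $\tau_i\le N/4$ be a stopping time for the rewards of arm $i$, $1\le i\le n$. Let $\pi'$ first pull each arm $i$ exactly $\tau_i$ times, and then imitate $\pi$, omitting the pulls already made. Then*
$$R(\pi')\le R(\pi)+2\sum_i\tau_i\Delta_iW_{i,\tau_i}.\tag{1}$$
*Moreover, for $s\le N/4$,*
$$NG_iW_{i,s}\le8R(\pi).\tag{2}$$

PROOF. In both problems, for $t\le N/2$,
$$\alpha_t\ge1-t/N,\qquad\alpha_t-\alpha_{t+d}\le2\min(d/N,1).\tag{3}$$
For $s\le\tau_i$, the $s$th pull of arm $i$ is made by $\pi$ at time $s-1+d_{i,s}$, and by $\pi'$ no earlier than time $s-1$. Every other pull of $\pi'$ is a pull of $\pi$ which has not been brought forward. Since $\Delta_k\ge0$, (1) follows. For (2), note that by time $N/2$ the policy $\pi$ has made at least $\min(d_{i,s},N/4)$ pulls of other arms. Each contributes at least $G_i/2$ to $R(\pi)$. □

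Let $L=\log N$. For nonnegative quantities we write
- $x\lesssim y$ if $x\le N^{o(1)}y$ as $N\to\infty$;
- $x\approx y$ if $x\lesssim y\lesssim x$;
- $x\ll y$ if $x\le N^{-c}y$ for some $c>0$ and all large $N$.

These relations are uniform over the policies, parameters and rewards under discussion. The value of $c>0$ may change from line to line. For a constant $K$ let
$$\Omega=\{\eta:|\eta_i|+\Lambda(\eta_i)\le KL\text{ for all }i\}.$$
This is a cube of side at most $2KL$, on which $\Delta_i\le2KL$.

The next lemma is a routine upper confidence bound argument (cf. Auer, Cesa-Bianchi and Fischer, 2002).

**LEMMA 2.2.** *There is a policy $\pi^0$, depending on $N$, with $\int_\Omega E_\eta R(\pi^0)\,d\eta\lesssim1$.*

PROOF. Let $\phi(\theta)$ be $\arcsin\sqrt\theta$, $\sqrt\theta$ or $\theta/\sqrt2$ in the three cases. The Kullback–Leibler divergence between the laws with means $x$ and $\theta$ is at least $(\phi(x)-\phi(\theta))^2$. Chernoff's inequality therefore gives, for the mean $\bar X$ of $s$ rewards,
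$$P_\eta\big(|\phi(\bar X)-\phi(\theta)|\ge L/\sqrt s\big)\le2e^{-L^2}.$$
Let $\pi^0$ pull each arm once and thereafter maximize $\phi(\bar X)+L/\sqrt s$. Let $i$ be the best arm, and put $\Gamma_k=\phi(\theta_i)-\phi(\theta_k)$. Outside an event of probability $O(N^2e^{-L^2})$, arm $k$ is pulled at most $1+4L^2/\Gamma_k^2$ times before time $N^2$. Later pulls have total weight at most $Ne^{-N}$.

Now $d\phi/d\eta$ is a constant multiple of $\sqrt{\Lambda''}$, and $\log\Lambda''$ is 1-Lipschitz. If $v$ is the maximum of $\Lambda''$ on $[\eta_k,\eta_i]$, it follows that
$$\Delta_k\le2\sqrt v\,\Gamma_k,\qquad\Gamma_k\ge c\sqrt v\,\min(\eta_i-\eta_k,1).$$
Since also $R(\pi^0)\lesssim N$ on $\Omega$, we have there
$$E_\eta R(\pi^0)\lesssim1+\sum_{i\ne k}\min(|\eta_i-\eta_k|^{-1},N).$$
The integral of the right side over $\Omega$ is bounded by a power of $L$. □

For two arms we shall also use a recursion of the kind found by Fabius and van Zwet (1970) and Berry (1972). Let $D=\ell_2-\ell_1$, so that $\ell_2=D^+$ and $\ell_1=D^-$. Let $T_i$ denote expectation over the state reached by pulling arm $i$, any finite horizon being reduced by one. Comparing the openings $(1,2)$ and $(2,1)$, each followed by optimal play, gives
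$$D=(1-\alpha_1)E(\theta_1-\theta_2)+\alpha_1(T_1\ell_2-T_2\ell_1).\tag{4}$$
This also holds for the discounted problem truncated at a horizon of two or more, while $D=E(\theta_1-\theta_2)$ at horizon one. The truncated values converge, so monotonicity properties of $D$ can be proved from (4) by induction.

## 3. Asymptotic bounds on the loss from a pull

In this section the state $f$ may depend on $N$. We assume that $K$ can be chosen so that, for large $N$,
$$E\Big[1+\sum_i|\theta_i|\,;\ \eta\notin\Omega\Big]\le N^{-3}.\tag{5}$$
The complement of $\Omega$ then contributes at most $N^{-2}$ to the expected regret of any policy.

A *test* of arm 1 pulls that arm until a reward falls outside a set $A$, or until $M$ pulls have been made. In the Bernoulli case $A=\{1\}$ and $M\ll N$. In the other cases $M$ is fixed, and $A=\{\lambda\}$ (Poisson) or $A=[\lambda,\lambda+1]$ (normal), where $\lambda$ may depend on $N$. Let $\tau$ be the length of the test, and let $H$ be the event that $X_{1,1},\dots,X_{1,M}$ all lie in $A$.

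Suppose $\sigma\le N$ is the length of a test of arm $i$, or of at most a fixed number of its rounds. Then for large $N$
$$E_\eta[\sigma\Delta_i\,;\ \sigma\Delta_i>L^2]\le N^{-2},\qquad\eta\in\Omega.\tag{6}$$
In the Bernoulli case this holds because $\sigma(1-\theta_i)$ has a uniformly exponential tail. In the other cases the event is empty.

Let $J$ be an interval of length $\gtrsim1$ contained in the side of $\Omega$. By a *$k$-shift* of $\eta$ we mean any vector $\eta'$ obtained by moving $\eta_k$ to a point of $J$. Our basic condition, on a set $S_0\subset\Omega$, is that
$$f(\eta)\ll N\,G_1(\eta')\,P_{\eta'}(H)\,f(\eta')\quad\text{for every 1-shift }\eta'\text{ of every }\eta\in S_0.\tag{7}$$
For a policy $\pi$ write
$$Z=E[R(\pi);H\cap\Omega].$$

**LEMMA 3.1.** *If (7) holds, then for large $N$ and every $\pi$,*
$$E[\tau\Delta_1W_{1,\tau};\Omega]\le L^2P(\Omega\setminus S_0)+N^{-c}Z+N^{-2}.$$

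PROOF. Given $\eta$ and $\tau=s+1$, the first $s$ rewards of arm 1 are independent, each with the reward distribution conditioned on $A$. In the Bernoulli and Poisson cases this distribution does not depend on $\eta_1$. In the normal case a 1-shift changes its density by a factor of at most $e^{|\theta_1-\theta_1'|}\lesssim1$, and $s$ is bounded. Hence
$$E_\eta[W_{1,\tau}\mid\tau=s+1]\lesssim E_{\eta'}[W_{1,s+1}\mid H]\le E_{\eta'}[W_{1,M}\mid H].$$
By (7) and (2), for $\eta\in S_0$,
$$f(\eta)E_\eta W_{1,\tau}\ll f(\eta')E_{\eta'}[R(\pi);H].$$
Average over $\eta_1'\in J$ and integrate over $\eta\in S_0$. This gives $E[W_{1,\tau};S_0]\ll Z$, and (6) completes the proof. □

**THEOREM 3.2.** *If (7) holds, then*
$$\ell_1\lesssim P(\Omega\setminus S_0)+\sup_\Omega f(\eta)P_\eta(H)+N^{-2}.$$

PROOF. Let $\pi$ be optimal. Let $\pi'$ begin with the test, imitate $\pi$ off $H$, and start $\pi^0$ afresh on $H$. By (1),
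$$ER(\pi')-ER(\pi)\le2E[\tau\Delta_1W_{1,\tau};\Omega]-Z+E[R(\pi');H\cap\Omega]+N^{-2}.\tag{8}$$
Apply Lemma 3.1 to the first term, noting that $-Z$ absorbs $2N^{-c}Z$. Apply (6) and Lemma 2.2 to the third term. □

For a lower bound we need a better continuation on $H$. Give each arm $k\ne1$ a *quota* of $r_k\ge0$ rounds, where $r_k$ is fixed. A quota is cut off after $m$ pulls, where $1\le m\ll N$. Let $\tau_k$ be the number of pulls it takes. Let $B_k$ be an event determined by those pulls, on which the quota is called *ordinary*. An empty quota is always ordinary. Put $B=\bigcap_{k\ne1}B_k$.

A *$k$-string* is a value taken on $B_k$ by $(X_{k,1},\dots,X_{k,\tau_k-1})$. We write $\operatorname{lik}_\eta(x)$ for the likelihood of such a string.

**THEOREM 3.3.** *Let $j\ne1$ and $r_j=0$. Suppose that $p\ge N^{-1}$ and $S_0,S\subset\Omega$ satisfy the following conditions.*

(i) *Relation (7) holds, and $P(\Omega\setminus S_0)\ll p$.*

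(ii) *On $\Omega$,*
$$fP_\eta(H)\lesssim p,\qquad fP_\eta(H\setminus B)\ll p,\qquad N\Delta_1fP_\eta(H\cap B)\ll p.$$

(iii) *On $\Omega\setminus S$ we have $fP_\eta(H)\ll p$. If $r_k\ge1$, $x$ is a $k$-string and $\eta'$ is a $k$-shift of $\eta\in S$, then*
$$m\,f(\eta)\operatorname{lik}_\eta(x)\ll N\,G_k(\eta')f(\eta')\operatorname{lik}_{\eta'}(x).$$

(iv) $E[\Delta_j;H\cap\Omega]\gtrsim p$.

*Then $\ell_j\gtrsim p$.*

Condition (ii) says that the quotas suffice to confirm arm 1 as the best. Condition (iii) says that none of them can safely be left unfinished.

PROOF. Let $\pi$ be any policy which begins with arm $j$. Let $\pi'$ begin with the test and imitate $\pi$ off $H$. On $H$ it fills the quotas. It then pulls arm 1 for ever if $B$ has occurred, and starts $\pi^0$ afresh otherwise. Put
$$Q=E\Big[\sum_{k\ne1}\tau_k\Delta_k;H\cap\Omega\Big].$$
By (ii) and (6), $Q\lesssim p$. By (ii), (6) and Lemma 2.2,
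$$E[R(\pi');H\cap\Omega]\le Q+N^{-c}p.$$
Inequality (8) applies to the present $\pi$ and $\pi'$. With (i) and Lemma 3.1 it gives
$$ER(\pi)-ER(\pi')\ge Z-Q-N^{-c}(p+Z).\tag{9}$$

It remains to bound $Z$ below. Count only the first pull of $\pi$ and its pulls belonging to quotas. These are distinct because $r_j=0$. By (3),
$$R(\pi)\ge\Delta_j+\sum_{k\ne1}\tau_k\Delta_k\big(1-m/N-2W_{k,\tau_k}\big).\tag{10}$$

Fix $k$ with $r_k\ge1$, and let $\eta'$ be a $k$-shift of $\eta\in S$. Let $C_s$ be the event that the first $s$ rewards of arm $k$ form a $k$-string. Given these rewards, the expectation of $W_{k,s+1}1_H$ does not depend on $\eta_k$. Hence (iii) and (2) give
$$\begin{aligned}
f(\eta)E_\eta[W_{k,\tau_k};H\cap B]&\le\sum_{s<m}f(\eta)E_\eta[W_{k,s+1};H\cap C_s]\\
&\ll\frac1m\sum_{s<m}NG_k(\eta')f(\eta')E_{\eta'}[W_{k,s+1};H]\\
&\le8f(\eta')E_{\eta'}[R(\pi);H].
\end{aligned}$$
Integrating as in Lemma 3.1, we obtain $E[W_{k,\tau_k};H\cap B\cap S]\ll Z$. The rest of $H\cap\Omega$ has probability $\ll p$. So (10) and (6) yield
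$$Z\ge E[\Delta_j;H\cap\Omega]+Q-N^{-c}(p+Z).$$
Solving for $Z$ and substituting in (9),
$$ER(\pi)-ER(\pi')\ge(1-2N^{-c})E[\Delta_j;H\cap\Omega]-2N^{-c}(Q+p)\gtrsim p.$$
The bound is uniform in $\pi$. □

## 4. The least failures and vector-at-a-time rules

The kernel $f_{a,b}$ is integrable when $b>0$ and, in the Bernoulli and Poisson cases, $a>0$. Call a state *nearly conjugate*, with *weights* $b_1,\dots,b_n$, if
$$f(\eta)=e^{h(\eta)}\prod_if_{a_i,b_i}(\eta_i),\tag{11}$$
where each kernel is integrable and, for every $\varepsilon>0$, there is a constant $C_\varepsilon$ with
$$|h(\eta)|\le\varepsilon\sum_i\{|\eta_i|+\Lambda(\eta_i)\}+C_\varepsilon.\tag{12}$$
The function $h$ need not be small, smooth or symmetric. Observations leave it unchanged. They add the rewards of arm $i$ to $a_i$, and the number of its completed rounds to $b_i$.

**THEOREM 4.1.** *Fix a nearly conjugate state, and suppose $b_j>b=\min_ib_i$. Then, as $N\to\infty$,*
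$$\ell_j=N^{-b/(b_j+\omega)+o(1)}.$$
*In particular, for all large $N$ every optimal arm has least weight.*

PROOF. Label the arms so that $b_1=b$, and write $f_i=f_{a_i,b_i}$. Each $\log f_i$ is at most a constant minus a positive multiple of $|\eta_i|+\Lambda(\eta_i)$. So (5) holds for large $K$, and on $\Omega$
$$f\approx\prod_if_i,\qquad f_i\lesssim e^{-b_i\Lambda(\eta_i)},\qquad f_i\approx e^{-b_i\Lambda(\eta_i)}\ \text{ if }\eta_i\ge0.\tag{13}$$

We begin with the lower bound. Choose $\gamma$ with
$$(b_1+\omega)\gamma<1<(b_j+\omega)\gamma,$$
and such that none of the numbers $1/\gamma-\omega-b_k$ is an integer. For $k\ne1$ let $r_k$ be the least nonnegative integer with $(b_k+r_k+\omega)\gamma>1$. Then $r_j=0$, and there is $\gamma_0\in(0,\gamma)$ such that, for all $k\neq1$,
$$(b_k+r_k+\omega)\gamma_0>1,\qquad(b_k+r_k-1+\omega)\gamma<1\ \text{ if }r_k\ge1.\tag{14}$$
Let $\zeta>0$ solve $\Lambda(\zeta)=\gamma_0L$. Enlarging $K$ if necessary, take
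$$J=\{z>0:\gamma L\le\Lambda(z)\le\gamma L+1\},$$
$$S_0=S=\{\eta\in\Omega:\Lambda(\eta_k)\le\gamma L-1\text{ for all }k\}.$$
By (13), $f\lesssim N^{-b\gamma}$ on $\Omega\setminus S$. For any $k$, and any $k$-shift $\eta'$ of $\eta\in S$,
$$G_k(\eta')\gtrsim N^{-\omega\gamma},\qquad f(\eta')/f(\eta)\gtrsim N^{-b_k\gamma}.\tag{15}$$

*The test.* In the Bernoulli case take $M=\lceil N^{\gamma_1}\rceil$ with $\gamma_0<\gamma_1<\gamma$. In the other cases let $\lambda$ be the integer part of the mean reward at the left end of $J$, and let $M$ be a large constant. Then
$$P_\eta(H)\gtrsim1\ \text{ if }\eta_1\in J,\qquad P_\eta(H)\le N^{-3}\ \text{ if }\eta_1\le\zeta.\tag{16}$$
Let $p$ be the maximum of $f_1(\eta_1)P_\eta(H)$ on $\Omega$. In the Bernoulli case it is attained where $1-\theta_1$ is of order $1/M$, and in the other cases where $\theta_1\sim\lambda M/(M+b_1)$. Substitution, with Stirling's formula in the Poisson case, gives $p\approx N^{-\kappa}$, where respectively
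$$\kappa=b_1\gamma_1,\qquad\kappa=\gamma M\log(1+b_1/M),\qquad\kappa=\gamma b_1M/(M+b_1).\tag{17}$$
In each case $\kappa<b_1\gamma$, and $\kappa$ can be made arbitrarily close to $b_1\gamma$. Thus $p\gg N^{-b\gamma}\ge N^{-1}$. Condition (i) of Theorem 3.3 and the first part of (iii) now follow, using (15) and (16).

The function $f_1P_\eta(H)$ is $\gtrsim p$ on an interval of length $1/L$ about its maximizer. By (16) this interval lies above $\zeta$. Integrating over it, with the other coordinates in $[0,1]$, gives (iv).

*The quotas.* Let $\delta>0$ be small. In the Bernoulli case put $m=\lfloor N^\delta\rfloor$, and call a quota ordinary if all its $r_k$ failures occur within $m$ pulls. In the other cases put $m=1+\max_kr_k$, and call a quota ordinary if all its rewards are at most $\delta\lambda$ in absolute value. There are $\delta'>0$ and $\varepsilon(\delta)$, the latter tending to zero with $\delta$, such that
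$$P_\eta(B_k^c)\ll1\quad\text{if }\Lambda(\eta_k)\le\delta'L,\tag{18}$$
$$P_\eta(B_k)\lesssim N^{-r_k\gamma_0+\varepsilon(\delta)}\quad\text{if }\eta_k\ge\zeta,\tag{19}$$
$$\operatorname{lik}_{\eta'}(x)/\operatorname{lik}_\eta(x)\gtrsim N^{-(r_k-1)\gamma-\varepsilon(\delta)}\quad\text{for $k$-strings $x$ and $k$-shifts $\eta'$}.\tag{20}$$

In the Bernoulli case, (18) holds with $\delta'=\delta/2$, and (19) follows from $P_\eta(B_k)\le\{m(1-\theta_k)\}^{r_k}$. A $k$-string has fewer than $m$ terms and $r_k-1$ failures, which gives (20) when $\delta<\gamma$. In the other cases (18) and (19) are Chernoff bounds. A $k$-string then has $r_k-1$ terms. Each contributes to the ratio in (20) a factor of at least $e^{-\theta_k'}$ (Poisson) or $e^{-(\theta_k'+\delta\lambda)^2/2}$ (normal).

The first relation in (ii) holds by the definition of $p$. The second holds because (13) and (18) give $f_k(\eta_k)P_\eta(B_k^c)\ll1$ throughout $\Omega$. The third follows from (16) when $\eta_1\le\zeta$. If $\eta_1>\zeta$ and $\Delta_1>0$, then $\Delta_1\lesssim N^{-\omega\gamma_0}$, and some other arm $k$ has $\eta_k>\zeta$. By (13), (19) and (14), for small $\delta$,
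$$N\Delta_1fP_\eta(H\cap B)\lesssim p\,N^{1-(b_k+r_k+\omega)\gamma_0+\varepsilon(\delta)}\ll p.$$
The second part of (iii) follows for small $\delta$ from (15), (20) and (14).

Theorem 3.3 gives $\ell_j\gtrsim N^{-b\gamma}$. Letting $\gamma\downarrow1/(b_j+\omega)$ proves the lower bound.

For the upper bound take $0<\gamma<1/(b_j+\omega)$, define $J$ and $S_0$ as before, and apply the test to arm $j$ in place of arm 1. Relation (7) follows from (15) and the first part of (16). Choose the test so that the exponent (17), now computed with $b_j$, exceeds $b\gamma$. Theorem 3.2 gives $\ell_j\lesssim N^{-b\gamma}$. Let $\gamma\uparrow1/(b_j+\omega)$. □

**COROLLARY 4.2.** *Suppose the prior is nearly conjugate with equal weights. After any fixed history, for all large $N$, every optimal arm has the fewest failures in the Bernoulli case, and the fewest pulls in the Poisson and normal cases.*

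PROOF. The weights after the history differ exactly as the numbers of completed rounds do. □

A sample point permits only finitely many histories of a given length. So, almost surely, any fixed number of initial pulls obey this rule once $N$ is large. In the Poisson and normal cases, for each fixed $T$, the first $nT$ pulls then contain exactly $T$ of each arm.

**REMARK 4.3.** Here are three classes of examples.

(a) For Bernoulli arms, a joint density of $(\theta_1,\dots,\theta_n)$ bounded away from zero and infinity satisfies (11) with $a_i=b_i=1$ and $h$ bounded.

(b) Let the $\eta_i$ be conditionally independent, with density proportional to $f_{a,b}$, given hyperparameters $(a,b)$. Suppose the support of $(a,b)$ is a compact rectangle of integrable kernels, with lower corner $(a_*,b_*)$. Then (11) and (12) hold with $(a_i,b_i)=(a_*,b_*)$. The upper bound on $h$ holds uniformly over the components of the mixture, and the lower bound comes from the components near the corner.

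(c) A nonsingular multivariate $t$ prior for $\eta$, with any correlations, has a log density satisfying (12). Theorem 4.1 applies as soon as the data make each kernel integrable. This requires from each arm a success and a failure (Bernoulli), a positive reward (Poisson), or one pull (normal).

Kelly's theorem allows priors without a density, and in that respect it is not contained in Corollary 4.2.

**REMARK 4.4.** For two Bernoulli arms with an exchangeable prior, ties in the discounted problem go to the arm with more successes. To see this, extend $D$ by homogeneity to finite measures $\nu$ on the parameter space. By induction in (4), $D(\nu)$ is a nondecreasing function of the signed measure $(\theta_1-\theta_2)\nu$. The first term of (4) makes it strictly increasing. If the failure counts agree and arm 1 has $s\ge1$ more successes, the state is $\theta_1^s\nu$ with $\nu$ exchangeable. Hence
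$$D(\theta_1^s\nu)>D\big((\theta_1\theta_2)^{s/2}\nu\big)=0.$$
So if the prior is also nearly conjugate, the limit is exactly Kelly's rule.

## 5. Correlated normal priors

From now on the rewards are normal, and the state is a normal distribution with mean $\mu$, covariance matrix $\Sigma$ and precision matrix $\Pi=\Sigma^{-1}$. Write $b_i=\Pi_{ii}$ and $b=\min_ib_i$. A pull of arm $i$ adds one to $b_i$ and leaves the rest of $\Pi$ unchanged. Fix $q\ge1$ such that $\sum_{k\ne i}|\Pi_{ik}|\le q$ for every $i$. The off-diagonal terms violate (12), but Theorem 3.3 can still be applied.

**LEMMA 5.1.** *If $b\ge6nq^2$ and $b_j\ge b+8q$, then $\ell_j\gtrsim N^{-b/(b_j-3q)}$, uniformly over bounded sets of $\mu$.*

PROOF. Let arm 1 have the largest variance. Since $b_i-q\le1/\Sigma_{ii}\le b_i$, we have $1/\Sigma_{11}\le b$ and $b_1\le b+q$. In particular $j\ne1$. Let $w_k=\Sigma_{k1}/\Sigma_{11}$. Then $w_1=1$, $|w_k|\le1$, and $(\Pi w)_k=0$ for $k\ne1$. Hence $|w_k|\le q/b_k\le1/12$ for $k\ne1$.

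Choose $u\in(b_j-2q-1,\,b_j-2q)$ such that each number
$$u(1-w_k)^{-2}-b_k,\qquad k\ne1,$$
is at distance greater than $1/(5n)$ from the integers. This is possible, since each $k$ excludes a set of length less than $1/n$. Note that $u>b_1+4q$.

Let $r_k$ be the least nonnegative integer with $(b_k+r_k)(1-w_k)^2>u$. Then $r_j=0$, and
$$(b_k+r_k-1)(1-w_k)^2<u\quad\text{if }r_k\ge1.\tag{21}$$
Let $\Pi^-$ be $\Pi$ without its first row and column, and put $\Pi^*=\Pi^-+\operatorname{diag}(r_k)$. The Schur complement formula gives
$$1/(\Pi^{*-1})_{kk}\ge b_k+r_k-q^2/(b-q)\ge b_k+r_k-1/(5n).$$
By the choice of $u$, for each $k\ne1$,
$$\min\{z^{\mathsf T}\Pi^*z:z_k\ge1-w_k\}=(1-w_k)^2/(\Pi^{*-1})_{kk}>u.\tag{22}$$

Take $\lambda=\sqrt{2L/u}$ and $A=J=[\lambda,\lambda+1]$, and write $\theta=\lambda x$. On $\Omega$,
$$f\approx N^{-x^{\mathsf T}\Pi x/u},\qquad P_\eta(H)\approx N^{-M(x_1-1)^2/u}.$$
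Put $v=(\Sigma_{11}+1/M)^{-1}$, $c_M=v\Sigma_{11}<1$ and $p=N^{-v/u}$. Completing the square, $fP_\eta(H)\approx pN^{-F(x)/u}$, where
$$F(x)=(M+1/\Sigma_{11})(x_1-c_M)^2+z^{\mathsf T}\Pi^-z,\qquad z_k=x_k-x_1w_k.$$
This vanishes only at $x=c_Mw$. The first relation in (ii) follows. So does (iv), on integrating over a unit cube about $\lambda c_Mw$.

For (i), choose $v<v'<1/\Sigma_{11}$, and let $S_0$ be the part of $\Omega$ where $x^{\mathsf T}\Pi x\le v'$. Then $P(\Omega\setminus S_0)\ll p$. On $S_0$ every $|x_k|$ is at most $(v'\Sigma_{11})^{1/2}<1$. A 1-shift therefore has $G_1\gtrsim1$, and it increases $x^{\mathsf T}\Pi x$ by at most $b_1+4q+o(1)$. Since $b_1+4q<u$, (7) holds.

Take $m=1+\max_kr_k$, and call the quota of arm $k$ ordinary if its rewards lie within $\delta\lambda$ of $\lambda w_k$. Let
$$S=\{\eta\in\Omega:\max_k|x_k-w_k|\le\delta/2,\ x_1\le(1+c_M)/2\}.$$
Take $\delta$ small and then $M$ large, so that $S$ corresponds to a neighbourhood of $c_Mw$. Then $fP_\eta(H)\ll p$ off $S$, and $P_\eta(B^c)\ll1$ on $S$. This proves the second relation in (ii) and the first part of (iii).

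For $k\ne1$, a $k$-shift of a point of $S$ has $G_k\gtrsim1$. Since $(\Pi w)_k=0$, it multiplies the product of $f$ and the likelihood of a $k$-string by a factor
$$\gtrsim N^{-\{(b_k+r_k-1)(1-w_k)^2+O(\delta)\}/u}.$$
So (21) gives the rest of (iii).

For the last relation in (ii), it suffices that the infimum of
$$F(x)+\sum_{k\ne1}r_k\{(|x_k-w_k|-\delta)^+\}^2$$
over $\{x:\max_{k\ne1}x_k\ge x_1\}$ should exceed $u$. As $\delta\to0$ and $M\to\infty$, points at which this expression is at most $u$ remain bounded and satisfy $x_1\to1$. A limit of such points would contradict (22).

Finally $v/u<b/(b_j-3q)<1$, and Theorem 3.3 gives the result. All the estimates are uniform for bounded $\mu$. □

**THEOREM 5.2.** *For every nonsingular normal prior there is a constant $C$, depending only on its covariance matrix, with the following property. After any fixed history, for all large $N$, no optimal arm has had more than $C$ pulls in excess of the least sampled arm.*

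PROOF. It suffices to bound $b_j-b$ for optimal arms $j$. Put $b_0=6nq^2$. If $b\ge b_0$, Lemma 5.1 applies. So let $b<b_0$ and $b_j\ge b_0+1+8q$, and suppose that for arbitrarily large $N$ an optimal policy $\pi$ begins with arm $j$. By Lemma 2.2, $ER(\pi)\lesssim1$.

Let $s_k$ be the least nonnegative integer with $b_k+s_k\ge b_0$. Form $\pi'$ as in Lemma 2.1, with $\tau_k=s_k$. We claim that
$$ER(\pi')-ER(\pi)\lesssim N^{-a},\tag{23}$$
where $a>0$ depends only on the prior covariance matrix.

Fix $k$ with $s_k\ge1$, and let $y=\varepsilon\sqrt L$. Let $U$ be the event that all the $\theta_i$, and the first $s_k-1$ rewards of arm $k$, lie in $[-y,y]$. If $\sigma^2$ is the largest prior variance, then
$$P(U^c)\lesssim N^{-\varepsilon^2/(2+2\sigma^2)}.$$
On $U$, moving $\theta_k$ into $[y+1,y+2]$ makes $G_k\ge1$. It multiplies the product of $f$ and the likelihood of those rewards by a factor $\gtrsim e^{-C_0y^2}$, where $C_0$ depends only on $b_0$ and $q$. Choose $\varepsilon$ so that $C_0\varepsilon^2=1/2$. Changing measure and using (2) as in Section 3,
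$$E[W_{k,s_k};U]\lesssim N^{-1/2}ER(\pi)\lesssim N^{-1/2}.$$
Now (1) gives (23).

Since $s_j=0$, the policy $\pi'$ pulls arm $j$ immediately after its preliminary pulls. At that moment the least diagonal entry of the precision matrix lies in $[b_0,b_0+1)$. With probability bounded away from zero, the mean lies in a fixed bounded set. By Lemma 5.1,
$$ER(\pi')-ER(\pi)\gtrsim N^{-(b_0+1)/(b_j-3q)}.$$
Comparison with (23) gives $b_j\le3q+(b_0+1)/a$. □

For two arms we can say much more. Write $\Pi_{12}=-\xi$, and put
$$y=\frac{\mu_1-\mu_2}{\sqrt{2L}},\qquad V=\operatorname{Var}E[\theta_1-\theta_2\mid\theta_2]=\frac{(b_1-\xi)^2}{b_1(b_1b_2-\xi^2)}.$$
By translation invariance, the losses depend on $\mu$ only through $y$. A pull adds to $\mu_1-\mu_2$ a centred normal variable whose law does not depend on $\mu$. Induction in (4) therefore shows that $D$ is nondecreasing in $y$. A bounded change in the horizon affects none of the estimates below.

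**LEMMA 5.3.** *Fix $\Pi$, a number $y_0\ge0$, and $\psi<(y_0+b_1^{-1/2})^2/V$, the bound being infinite if $V=0$. There is a constant $s$, depending only on these quantities, such that if $y\to y_0$ then for large $N$*
$$T_2\ell_1\le s(1-\alpha_1)E\Delta_1+N^{-\psi}.$$

PROOF. Fix $\varepsilon\in(0,1)$, and let $y'$ be the value of $y$ after $s+1$ pulls of arm 2. We first show that, if $s$ is large enough, arm 2 is then not optimal for large $N$ whenever
$$y'\ge-(1-\varepsilon)b_1^{-1/2}.\tag{24}$$
By monotonicity we may assume equality, and by translation that $\theta_2$ has mean zero in this state. Apply Theorem 3.3 there, with $j=2$, an empty quota, $S=\Omega$, and
$$\lambda=\tfrac12\varepsilon\sqrt{2L/b_1},\qquad A=J=[\lambda,\lambda+1],$$
$$S_0=\{\eta\in\Omega:|\theta_2|\max(1,|\xi|/b_1)\le\lambda/2\}.$$
Let $p=\max_\Omega fP_\eta(H)$. Since $\operatorname{Var}\theta_1\ge1/b_1$, we have $p\gtrsim N^{-(1-\varepsilon/2)^2}$.

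Given $\theta_2$, the variable $\theta_1$ has variance $1/b_1$. On $S_0$ its conditional mean is within $(1-\varepsilon/4)\sqrt{2L/b_1}$ of $\lambda$. This proves (7). For large $s$ we have $f\le N^{-3}$ on $\Omega\setminus S_0$. For large $M$ we have $P_\eta(H)\le N^{-3}$ when $\theta_1\le3\lambda/4$. Conditions (i) and (ii) follow, and (iii) is vacuous. On a unit cube about the maximizer of $fP_\eta(H)$, that function is $\gtrsim p$, and hence $\Delta_2\ge\lambda/4$. This gives (iv), and so $\ell_2>0$.

Now start an optimal policy after one pull of arm 2. If (24) holds, it pulls arm 1 after at most $s$ further pulls of arm 2. Bringing its first pull of arm 1 to the front, as in the proof of Lemma 2.1, gives
$$T_2\ell_1\le(1-\alpha_s)E\Delta_1+E\big[\Delta_1;\ y'<-(1-\varepsilon)b_1^{-1/2}\big].$$
For large $N$, $1-\alpha_s\le s(1-\alpha_1)$. The variable $y'$ is normal, with mean $y$ and variance at most $V/(2L)$. Every moment of $\Delta_1$ is $\lesssim1$. So, if $\varepsilon$ is small enough, Hölder's inequality bounds the last term by $N^{-\psi}$. □

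**THEOREM 5.4.** *Fix a bivariate normal state with standard deviations $\sigma_1>\sigma_2>0$ and correlation $\rho\in(-1,1)$.*

(a) *In the finite horizon problem, arm 1 is uniquely optimal for all large $N$.*

(b) *In the discounted problem, the same is true if $\sigma_1/\sigma_2>\rho+\sqrt{1-\rho^2}$.*

(c) *In the discounted problem with $\sigma_1/\sigma_2<\rho+\sqrt{1-\rho^2}$, there is a constant $C$, depending only on $\Sigma$, such that if $\mu_2-\mu_1>C$ then arm 2 is uniquely optimal for all $\beta$ near one.*

PROOF. We have $b_1<b_2$ and $\xi^2<b_1b_2$, whence $|b_1-\xi|<b_2-\xi$. Define
$$\kappa=\frac{b_1b_2-\xi^2}{(b_2-\xi)^2}=\frac{\sigma_2^2(1-\rho^2)}{(\sigma_1-\rho\sigma_2)^2}.$$
The hypothesis of (b) is $\kappa<1$, and that of (c) is $\kappa>1$.

For (c), apply Lemma 5.3 with the arms interchanged, $y_0=0$ and $1<\psi<\kappa$. By (4),
$$ND\le\mu_1-\mu_2+sE(\theta_1-\theta_2)^++o(1).$$
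The right side is negative when $\mu_2-\mu_1$ is large enough.

For (a) and (b), let $\varepsilon>0$ and define $\lambda$ by
$$\lambda(1-\xi/b_2)=(1+\varepsilon)\sqrt{2L/b_2}.$$
Let $H_r$ be the event that the first $r$ rewards of arm 1 lie in $[\lambda,\lambda+1]$. Use a superscript $(r)$ for the state after $r$ pulls of arm 1, and put $u_r=r\sigma_1^2/(1+r\sigma_1^2)$. The normal updating formulae give
$$P(H_r)\approx N^{-(1+\varepsilon)^2u_r\kappa},\qquad y^{(r)}\to(1+\varepsilon)u_rb_2^{-1/2}\ \text{ uniformly on }H_r.\tag{25}$$
Iterating (4), and using $\ell_2\ge\max(D,0)$, we have for each fixed $M$
$$D\ge\alpha_ME[\ell_2^{(M)};H_M]-\sum_{r<M}E\Big[(1-\alpha_1)\big|\mu_1^{(r)}-\mu_2^{(r)}\big|+(T_2\ell_1)^{(r)};H_r\Big].\tag{26}$$

As $M\to\infty$, the posterior variance of $\theta_1-\theta_2$ tends to $1/b_2$, and $u_M\to1$. Choose $M$ so that this variance is less than $(1+\varepsilon)^2u_M^2/b_2$. On $H_M$, pulling arm 1 for ever then has expected regret $o(1)$, while one pull of arm 2 has expected regret of order $\sqrt L$. So the first term of (26) is $\gtrsim N^{-(1+\varepsilon)^2\kappa}$.

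Apply Lemma 5.3 to each term of the sum. The contributions containing $1-\alpha_1$ vanish in case (a). In case (b) they are $\lesssim N^{-1}$, which is negligible for small $\varepsilon$. By (25), the remaining contributions are negligible provided that
$$\psi_r:=\frac{\{u_rb_2^{-1/2}+(b_1+r)^{-1/2}\}^2}{V^{(r)}}>(1+\varepsilon)^2(1-u_r)\kappa\qquad\text{for all }r\ge0.\tag{27}$$
Since $\psi_r\to1$ and $u_r\to1$, (27) holds for all small $\varepsilon$ if it holds for $\varepsilon=0$.

Write $z=b_1+r$. Then $1-u_r=(b_1b_2-\xi^2)/(zb_2-\xi^2)$, and (27) with $\varepsilon=0$ becomes
$$\big(1+u_r\sqrt{z/b_2}\big)(b_2-\xi)>(1-u_r)|z-\xi|.\tag{28}$$
If $z\le b_2$, then $|z-\xi|\le b_2-\xi$, strictly so when $r=0$, and (28) follows. If $z>b_2$, use homogeneity to take $b_2=1$, so that $|\xi|<1<z$, and multiply (28) by $z-\xi^2$. Since $u_r(z-\xi^2)=z-b_1>z-1$, the left side exceeds
$$(1-\xi)\{z-\xi^2+\sqrt z\,(z-1)\}.$$
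The right side is $(b_1-\xi^2)(z-\xi)$, which is less than
$$(1-\xi^2)(z-\xi)=(1-\xi)\{z-\xi^2+\xi(z-1)\}.$$
This proves (28). Hence $D>0$ for large $N$. □

**REMARK 5.5.** Case (c) occurs for some ratios $\sigma_1/\sigma_2$ whenever $0<\rho<1$, and never when $\rho\le0$. In that case the discounted and finite horizon limits select different arms in the same state. The reason is visible in (4). Pulling arm 1 first can make arm 2 unnecessary, but this has probability about $N^{-\kappa}$. When $\kappa>1$ the saving is smaller than the gain, of order $1-\beta$, from taking the larger reward first. Gittins indices computed from the marginal distributions favour the larger variance as $\beta\to1$ (Russo, 2021), so they too select the wrong arm here. We leave the boundary case $\kappa=1$ of the discounted problem open.

**REMARK 5.6.** The constant in Theorem 5.2 cannot be chosen independently of the prior. Start from the exchangeable prior with $b_1=b_2=2\xi>0$, and pull arm 2 a total of $r\ge1$ times. Then
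$$\kappa=(3\xi^2+2\xi r)/(\xi+r)^2,$$
which exceeds one as long as $r<\sqrt2\,\xi$. If those rewards were large enough, Theorem 5.4(c) shows that arm 2 is pulled again for all $\beta$ near one. The same example shows that Corollary 4.2 becomes false if (12) is required only for some $\varepsilon$ rather than for every $\varepsilon$.

## REFERENCES

AUER, P., CESA-BIANCHI, N. and FISCHER, P. (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* **47** 235–256.

BERRY, D. A. (1972). A Bernoulli two-armed bandit. *Ann. Math. Statist.* **43** 871–897.

CHANG, F. and LAI, T. L. (1987). Optimal stopping and dynamic allocation. *Adv. in Appl. Probab.* **19** 829–853.

FABIUS, J. and VAN ZWET, W. R. (1970). Some remarks on the two-armed bandit. *Ann. Math. Statist.* **41** 1906–1916.

FELDMAN, D. (1962). Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.* **33** 847–856.

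FUDENBERG, D. and HE, K. (2026). Patient learning in endogenous environments. arXiv:2611.37896.

GITTINS, J. C. (1979). Bandit processes and dynamic allocation indices (with discussion). *J. Roy. Statist. Soc. Ser. B* **41** 148–177.

GRAVES, T. L. and LAI, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* **35** 715–743.

JACKO, P. (2019). The finite-horizon two-armed bandit problem with binary responses: a multidisciplinary survey of the history, state of the art, and myths. arXiv:1906.10173.

KEENER, R. (1985). Further contributions to the "two-armed bandit" problem. *Ann. Statist.* **13** 418–422.

KELLY, F. P. (1981). Multi-armed bandits with discount factor near one: the Bernoulli case. *Ann. Statist.* **9** 987–1001.

LAI, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* **15** 1091–1114.

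LAI, T. L. and ROBBINS, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. in Appl. Math.* **6** 4–22.

LATTIMORE, T. (2016). Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. In *Proc. 29th Conference on Learning Theory*. arXiv:1511.06014.

ROTHSCHILD, M. (1974). A two-armed bandit theory of market pricing. *J. Econom. Theory* **9** 185–202.

RUSSO, D. (2021). A note on the equivalence of upper confidence bounds and Gittins indices for patient agents. *Oper. Res.* **69** 273–278.

STRAUCH, R. E. (1966). Negative dynamic programming. *Ann. Math. Statist.* **37** 871–890.

VARAIYA, P., WALRAND, J. and BUYUKKOC, C. (1985). Extensions of the multiarmed bandit problem: the discounted case. *IEEE Trans. Automat. Control* **30** 426–439.
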